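\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}
\usepackage{times}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{{\em Proof. }}{\hfill $\Box$ \vspace{1em}}
\newenvironment{proofof}[1]{\smallskip{\em Proof of #1:}}{\hfill $\Box$ \vspace{1em}}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Pro}{{\mathbb P}}
\newcommand{\Qro}{{\mathbb Q}}
\newcommand{\Var}{{\mathbb V}{\rm ar}}
\newcommand{\Cov}{{\mathbb C}{\rm ov}}
\newcommand{\xx}{{\mathbf x}}
\newcommand{\yy}{{\mathbf y}}
\newcommand{\bomega}{\bm{\omega}}
\newcommand{\bta}{\bm{\eta}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\ep}{\epsilon}
\newcommand{\iy}{\infty}
\DeclareMathOperator{\sign}{sign}

\begin{document}
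\title{Sharp tail conditions for noise sensitivity in biased deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \cite{J}, deep sign networks with Gaussian weights and biases were proved to be quenched noise sensitive under every positively correlated perturbation that changes the input with high probability.
We determine how far the Gaussian assumption can be relaxed, and find three different thresholds.
For centred weights a finite variance suffices, while under any weaker moment condition the network can compute the majority function.
For symmetric weights a finite mean suffices, and no weaker moment condition does.
For symmetric weights and a fixed noise rate, it suffices that $\Pro(|W|>t)=o(1/\log^2t)$, whereas for the tail $1/\log^2t$ the expected total influence is bounded uniformly in width and depth.
For symmetric weights and biases of the natural order we also give a necessary and sufficient condition, in terms of a single neuron.
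\end{abstract}

\section{Introduction}

This paper asks for which weight distributions the main result of \cite{J} is true.
That result says that a deep random sign network with biases decorrelates two inputs even if they differ in only a few bits.
Its proof rests on an arcsine formula that is special to Gaussian weights.
One may wonder if depth alone is responsible, so that any centred weights would do.
The examples below show that this is false, and they are matched by positive results.

The model is as follows.
Let $\mu$ be an atomless law on $\mathbb R$, not depending on the width $n$, which is odd, and let $W,W_1,W_2,\ldots$ be independent with law $\mu$.
Fix $\bar c<\iy$ and integers $0\le m_n\le\bar cn$, and put $c_n=m_n/n$.
A {\em neuron} is the random function
\[h(\xx)=\sign\Big(\sum_{i=1}^nW_ix_i+b\Big),\qquad b=\sum_{i=1}^{m_n}\varepsilon_iW_{n+i},\]
on $\{-1,1\}^n$, where the $\varepsilon_i$ are independent fair signs.
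The network $f$ consists of $T_n$ layers of $n$ neurons followed by one output neuron, all independent.
For $\mu=N(0,1)$ the bias is $N(0,c_nn)$.
This is the model of \cite{J} when $m_n\ge1$, and that of \cite{JSZ} when $m_n=0$.

Call a sequence of laws $\Qro^{(n)}$ of input pairs $(\bomega,\bta)$ {\em admissible} if $\Qro^{(n)}(\bomega=\bta)\to0$ and $\Cov_{\Qro^{(n)}}(F(\bomega),F(\bta))\ge0$ for every Boolean function $F$.
The network is {\em strongly noise sensitive} if
\begin{equation}\label{eq:ns}
\Cov_{\Qro^{(n)}}(f(\bomega),f(\bta))\longrightarrow0\quad\mbox{in probability}
\end{equation}
for every admissible sequence.
It is {\em noise sensitive} if (\ref{eq:ns}) holds when $\bomega$ is uniform and $\bta$ is obtained by flipping each bit independently with any fixed probability $\ep\in(0,1/2]$.
The latter is the quenched version of the notion in \cite{BKS}.
We write $\bar f$ for the mean of $f$ under uniform input.
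If $|\bar f|\to1$ in probability, the network is {\em asymptotically constant}, and then it is noise sensitive for a trivial reason.

Theorem 1.2 of \cite{J} gives strong noise sensitivity for Gaussian weights when $m_n\ge1$, $T_n/\log\log n\to\iy$ and $T_n\le e^{\rho\sqrt n}$.
For $c_n=c>0$ it also shows that the annealed covariance tends to $1-2v_c$, where $v_c\in(0,1)$ is the fixed point of $g_c(x)=\frac2\pi\arcsin\sqrt{x/(1+c)}$.
The earlier results for fully connected networks without biases \cite{DGKP,JSZ} are Gaussian too.
Wide limits are known for general light-tailed weights \cite{GKR,H} and for stable weights \cite{PFF}.
They do not decide (\ref{eq:ns}), in which the depth diverges and the relative distance between the inputs may be $1/n$.
Transitions between order and chaos in recurrent networks with power-law weights are studied in \cite{KOT,Levy}.
We know of no earlier sharp tail condition for noise sensitivity.

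For symmetric $\mu$, a generating function will take the place of $g_c$.
Let $\hat h(A)$ be the Fourier--Walsh coefficients of a neuron, let $\cA\subseteq[n]$ be a random set with $\Pro(\cA=A)=\E[\hat h(A)^2]$, and put
\[K_n(r)=\E[r^{|\cA|}],\qquad I_n=\E|\cA|,\qquad\delta_n=\Pro(|\cA|\ne1).\]
Thus $I_n$ is the expected total influence of a neuron.
Let $q_n$ be the smallest fixed point of $K_n$ in $[0,1]$, i.e.\ the extinction probability of a Galton--Watson process with offspring distributed as $|\cA|$.
The link between deep kernels and branching processes appears in \cite{LT}.
The following is a distribution-free counterpart of \cite[Lemma 1.1]{J}.

\begin{lemma}\label{lem:K}
We have $\Pro(\cA=\emptyset)\ge\delta_nq_n/2$, and for $|r|<1$,
\[|K_n(r)-q_n|\le\Big(1-\frac{\delta_n}2(1-|r|)\Big)|r-q_n|.\]
\end{lemma}

In the main result, $\phi$ is an arbitrary nondecreasing function from $[0,\iy)$ to $[0,\iy)$.

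\begin{theorem}\label{thm:main}
The following hold.
\begin{itemize}
\item[(i)] {\bf Centred weights and the second moment:}
\begin{itemize}
\item[(a)] Let $\E W=0$, $\E W^2<\iy$ and $m_n\ge1$. If $T_n/\log\log n\to\iy$ and $\log T_n=o(n)$, then the network is strongly noise sensitive, and the annealed covariance under any admissible sequence is $1-2v_{c_n}+o(1)$.
\item[(b)] If $\phi(t)=o(t^2)$, there are a centred $\mu$ with $\E\phi(|W|)<\iy$ and a sequence of widths along which, for uniform $\bomega$,
\[\Pro\big(f(\bomega)=\sign(\omega_1+\cdots+\omega_n)\big)\to1,\]
for all $m_n$ and all $T_n\ge\log n$ with $\log T_n=o(n)$. In particular the network is not noise sensitive.
\end{itemize}

\item[(ii)] {\bf Symmetric weights and the first moment:}
\begin{itemize}
\item[(a)] Let $\mu$ be symmetric, $\E|W|<\iy$ and $m_n\ge1$. If $T_n/\log^3n\to\iy$, then the network is strongly noise sensitive.
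\item[(b)] If $\phi(t)=o(t)$, there is a symmetric $\mu$ with $\E\phi(|W|)<\iy$ such that strong noise sensitivity fails for all $m_n$ and all $T_n\to\iy$ with $\log T_n=o(n)$.
\end{itemize}

\item[(iii)] {\bf Symmetric weights and the squared logarithm:}
\begin{itemize}
\item[(a)] Let $\mu$ be symmetric with $\Pro(|W|>t)=o(1/\log^2t)$. If $T_n\ge n$, then the network is noise sensitive. If $T_n=n$ and $m_n$ is bounded, then also $\bar f\to0$ in probability.
\item[(b)] Let $\mu$ be symmetric with $\Pro(|W|>t)=1/\log^2t$ for $t\ge e$. There is a constant $C$ such that, for all $n$, $m_n$ and $T_n$, and all $\xx,\yy$ differing in $d$ coordinates,
\[\Pro(f(\xx)\ne f(\yy))\le Cd/n.\]
Hence, whatever the depth, the network is noise stable, and it is noise sensitive only if it is asymptotically constant.
\end{itemize}
\end{itemize}
\end{theorem}

The three examples fail for different reasons.
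In (i)(b), the rare weights that centre $\mu$ are missing from most neurons, and the remaining drift amplifies the majority.
In (ii)(b), macroscopic perturbations persist but a microscopic one can die at once.
In (iii)(b), almost every neuron copies one input up to sign.
Three inputs compete with probability of order $1/n$, which is also the probability that two neurons copy the same input.

When the bias has the same order as the weighted sum, the symmetric case can be settled for each individual $\mu$.

\begin{theorem}\label{thm:crit}
Let $\mu$ be symmetric, $\liminf c_n>0$, $T_n/\log n\to\iy$ and $\log T_n=o(n)$.
Then $\Var(\bar f)=q_n+o(1)$, and the network is strongly noise sensitive if and only if
\[(1-q_n)e^{-I_n}\to0.\]
\end{theorem}

In particular, the constant $1-2v_c$ of \cite{J} is a limit of extinction probabilities.
The examples in (i)(b) and (ii)(b) are lacunary, in the manner of Doeblin's constructions for domains of partial attraction \cite[XVII.9]{F}, and they refute (\ref{eq:ns}) along subsequences.
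Stable laws give examples with regular tails and exhibit a critical bias.

\begin{corollary}\label{cor:stable}
In Theorem \ref{thm:crit}, let $\mu$ be symmetric $\alpha$-stable and let $c_n\to c>0$.
If $1\le\alpha<2$, the network is strongly noise sensitive and not asymptotically constant.
If $\alpha<1$, put
\[c_*=\frac{2}{\pi\alpha}\tan\frac{\pi\alpha}2-1.\]
Then strong noise sensitivity fails for $c<c_*$, and the network is asymptotically constant for $c>c_*$.
\end{corollary}

\section{Proofs}

We drop the index $n$, take $n$ large, and put $N=n+m$.
The positive constants $C$ and $\kappa$ may depend on $\mu$ and $\bar c$ and may change between occurrences.
All asymptotic lemmas apply equally along subsequences.
Until the proof of Theorem \ref{thm:main}(i), which comes last, $\mu$ is symmetric.

\begin{proofof}{Lemma \ref{lem:K}}
Let $p_j=\Pro(|\cA|=j)$. Then $K(r)-r=(1-r)J(r)$, where
\[J(r)=p_0-\sum_{j\ge2}p_j(r+\cdots+r^{j-1}).\]
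On $[0,1]$, $J$ is concave and $J'\le-(\delta-p_0)$. Also $J(q)\ge0$, with equality if $q<1$.
Let $r\in[0,1)$, $r\ne q$. The bound on $J'$ gives $J(r)/(q-r)\ge\delta-p_0$.
Concavity and $J(0)=p_0$ give $J(r)/(q-r)\ge p_0$; when $q=0$ this holds because $p_0=0$.
So $J(r)/(q-r)\ge\delta/2$.
Taking $r=0$ proves the first claim. Since $K$ is nondecreasing on $[0,1]$, the second claim follows for $r\ge0$.

For $r<0$ and $j\ge2$ we have $r^j-r\ge|r|(1-|r|)$. Hence
\[K(r)-r\ge p_0+\delta|r|(1-|r|)\ge\frac\delta2(1-|r|)(q-r),\]
which is the required bound on $q-K(r)$.
The bound on $K(r)-q$ follows from $K(r)\le K(|r|)$ and $\big||r|-q\big|\le|r-q|$.
\end{proofof}

Write $S_j=W_1+\cdots+W_j$ and
\[\gamma(d)=\Pro(|S_d|>|S_N-S_d|),\quad0\le d\le N,\qquad\gamma_*=\min_{1\le d\le N}\gamma(d).\]
By symmetry of $\mu$, a neuron is distributed as $h_N(\xx)=\sign\sum_{i\le N}W_ix_i$ with the last $m$ coordinates set to $1$.
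Flipping a set $B$ of coordinates of any fixed input changes $h_N$ with probability $\gamma(|B|)$.
Define $\cA_N\subseteq[N]$ from $h_N$ as $\cA$ was defined from $h$.
Its law is permutation invariant, and its size is odd since $h_N$ is odd.
Averaging over the input gives
\begin{equation}\label{eq:parity}
1-2\gamma(|B|)=\E(-1)^{|\cA_N\cap B|}.
\end{equation}
The same holds for $\cA$ when $B\subseteq[n]$. So $\cA$ is distributed as $\cA_N\cap[n]$, and $I=n\gamma(1)$.
Picking one or two random elements of $\cA_N$, we get
\begin{equation}\label{eq:thin}
\Pro(\cA=\emptyset)\le\frac mN,\qquad
\delta\ge\frac mN\Pro(|\cA_N|=1)+\frac{n(n-1)}{N^2}\Pro(|\cA_N|\ge3).
\end{equation}
For $r=1-2d/n$ with $d\in\{0,\ldots,n\}$, put $k(r)=1-2\gamma(d)$.

\begin{lemma}\label{lem:neuron}
The following hold.
\begin{itemize}
\item[(a)] $\gamma(N-d)=1-\gamma(d)$; $\gamma(jd)\le j\gamma(d)$ if $jd\le N$; and $\gamma(d)\ge2^{-d}\gamma(1)$ if $d\ge1$.
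\item[(b)] $\gamma(d)\ge\min(d/N,1/2)-2/\sqrt N$.
\item[(c)] $|k(r)-K(r)|\le C(1+\sqrt{n\delta})/n$. This is always $o(1)$, and it is $o(\delta)$ if $n\delta\to\iy$.
\end{itemize}
\end{lemma}

\begin{proof}
The first claim of (a) holds because $\mu$ is atomless. The second follows by flipping $j$ disjoint sets in turn.
For the third, take a uniform input, and condition on the weights and on the coordinates outside a set of size $d$.
With probability at least $\gamma(1)$, the resulting function of $d$ bits is nonconstant.
It then takes different values at the two antipodal points where its linear form is extremal.

For (b) and (c) we use two published results.
First, the laws of $j$ draws with and without replacement from an urn of $n$ balls in two colours are at $\ell^1$-distance at most $4j/n$ \cite{DF}.
Second, a Boolean function $F$ with $\sum_i\hat F(\{i\})^2=1-\eta$ has $\max_i|\hat F(\{i\})|\ge1-C\eta$, for an absolute constant $C$ \cite{FKN}.
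Recall also that a threshold function $F$ is monotone in each coordinate, in one direction or the other, so that
$\sum_A|A|\hat F(A)^2=\sum_i|\hat F(\{i\})|$.

By Cauchy--Schwarz, $\E|\cA_N|\le\sqrt N$. So (\ref{eq:parity}) and the urn bound give
\[1-2\gamma(d)\le\E(1-2d/N)^{|\cA_N|}+4/\sqrt N\le\max(1-2d/N,0)+4/\sqrt N,\]
which is (b). In the same way $|k(r)-K(r)|\le4I/n$.
Separating the largest coefficient and using \cite{FKN} for the others gives $\sum_i|\hat F(\{i\})|\le1+C\sqrt{n\eta}$.
Taking $F=h$ and applying Jensen's inequality, $I\le1+C\sqrt{n\delta}$. This proves (c).
\end{proof}

Two Markov chains describe $H(\xx,\yy):=\E[f(\xx)f(\yy)]$.
As in \cite{J,JSZ}, let $D_t$ be the fraction of coordinates in which the images of $\xx$ and $\yy$ differ at layer $t$, and put $R_t=1-2D_t$.
Given the past, $R_{t+1}$ is the average of $n$ independent signs with mean $k(R_t)$.

The second chain runs from the output towards the input. It is a cancellative dual in the sense of \cite{G}.
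Let $Z_0=1$. Given $Z_t$, let $\cS_{t+1}$ be the symmetric difference of $Z_t$ independent copies of $\cA$, and let $Z_{t+1}=|\cS_{t+1}|$.
Suppose $\xx$ and $\yy$ differ on $B$.
For $z$ independent neurons, $\E\prod_{i\le z}h_i(\xx)h_i(\yy)=(\E(-1)^{|\cA\cap B|})^z$.
Using this one layer at a time from the output gives
\begin{equation}\label{eq:dual}
H(\xx,\yy)=\E(-1)^{|\cS_{T+1}\cap B|}=\E\big[k(R_t)^{Z_{T-t}}\big],\qquad0\le t\le T,
\end{equation}
with the two chains independent and $0^0=1$.
Fourier inversion yields $\E[\hat f(A)^2]=\Pro(\cS_{T+1}=A)$. In particular,
\[u:=\Var(\bar f)=\E[\bar f^{\,2}]=\Pro(Z_{T+1}=0).\]
Since a given coordinate belongs to $\cA$ with probability $I/n$,
\begin{equation}\label{eq:size}
\E[1-2Z_{t+1}/n\mid Z_t]=(1-2I/n)^{Z_t}.
\end{equation}

\begin{proposition}\label{prop:mix}
Assume that $n\delta\to\iy$ and $T\delta\to\iy$.
\begin{itemize}
\item[(a)] For each $\ep>0$, $H(\xx,\yy)=u+o(1)$ uniformly over pairs with $|R_0|\le1-\ep$, and the network is noise sensitive. If $\log(T\delta)=o(n\delta)$, then $u=q+o(1)$.
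\item[(b)] The network is strongly noise sensitive if $q\to1$. The same holds if $m\ge1$, $n\delta^3\gamma_*\to\iy$ and $T\delta/\log n\to\iy$.
\end{itemize}
\end{proposition}

\begin{proof}
We pass from $H$ to (\ref{eq:ns}) as in \cite{J}.
The expected covariance is the mean of $H$ under $\Qro^{(n)}$ minus its mean under the product of the marginals.
The covariance is nonnegative, so it suffices to bound this difference above by $o(1)$.
Thus the estimate on $H$ in (a) implies noise sensitivity.
As $H(\xx,\xx)=1\ge u$, the same estimate for all $\xx\ne\yy$ implies strong noise sensitivity.

By passing to subsequences, assume that $q$ converges. Suppose first that $q\to1$.
The chain $Z_t$ is dominated by the Galton--Watson process, so $\Pro(Z_t=0)\ge K^{\circ t}(0)=:q-e_t$.
Lemma \ref{lem:K} gives $0\le e_{t+1}\le e_t(1-\delta e_t/2)$, whence $e_t\le2/(\delta t)$.
So $u\to1$, and (\ref{eq:dual}) gives $H\ge2u-1\to1$ uniformly. All claims follow in this case.

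Otherwise we may decrease $\ep$ so that $\ep\le1/10$ and $q\le1-3\ep$. Put $\lambda=\delta\ep^2/5$.
For $s\in[1-2\ep,1-\ep/2]$, Lemma \ref{lem:K} gives $K(s)\le s-\delta\ep^2/4$.
Since $|K(r)|\le K(s)$ for $|r|\le s$, and $|K(r)-r|\le2\delta$, Lemma \ref{lem:neuron}(c) shows that
\begin{equation}\label{eq:drift}
|k(r)|\le\max(|r|,1-2\ep)-\lambda,\qquad|k(r)-r|\le3\delta\qquad\mbox{for }|r|\le1-\ep/2.
\end{equation}

Let $|R_0|\le1-\ep$ and let $\tau$ be the first time that $|R_t|>1-\ep/2$.
Put $\theta=n\lambda\to\iy$ and $V(r)=\cosh(\theta r)$. By Hoeffding's lemma,
\[\E[V(R_{t+1})\mid R_t=r]\le e^{\theta\lambda/2}V(k(r))=:U(r).\]
If $1-2\ep\le|r|\le1-\ep/2$, then $U(r)\le V(r)$, by (\ref{eq:drift}) and because $(\log V)'\ge\theta/2$ on $[1/2,1]$.
If $|r|<1-2\ep$, then (\ref{eq:drift}) gives both $U(r)\le e^{\theta(1-\ep)}$ and $V(r)\ge e^{-4\theta\delta}U(r)$.
So in either case $U(r)-V(r)\le4\theta\delta e^{\theta(1-\ep)}$.
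Therefore $\E V(R_{t\wedge\tau})\le(1+4\theta\delta t)e^{\theta(1-\ep)}$, and
\[\Pro(\tau\le t)\le2(1+4\theta\delta t)e^{-\theta\ep/2}.\]
On $\{\tau>t\}$, Lemmas \ref{lem:K} and \ref{lem:neuron}(c), together with $1/n=o(\delta)$, give
\[\E[(R_{t+1}-q)^2\mid R_t]\le(1-\delta\ep/4)(R_t-q)^2+o(\delta).\]
Hence $\E[(R_t-q)^2;\tau>t]\le4e^{-\ep\delta t/4}+o(1)$.
So if $t\delta\to\iy$ and $\log(t\delta)=o(n\delta)$, then $R_t-q$ and $k(R_t)-q$ tend to $0$ in probability, uniformly in $R_0$.

Take $t=\min(T,n)$ in (\ref{eq:dual}).
The functions $r\mapsto r^z$, $z=0,1,\ldots$, are equicontinuous on $[-1+\ep,1-\ep]$, so $H(\xx,\yy)=\E[q^{Z_{T-t}}]+o(1)$.
The main term does not depend on the pair, and averaging over independent uniform inputs shows that it is $u+o(1)$.
If $\log(T\delta)=o(n\delta)$ we may take $t=T$ instead, and the main term is $q$. This proves (a).

For (b), put $\beta=\lambda/2$ and $\ep'=\ep/(4+4\bar c)$. We claim that
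\begin{equation}\label{eq:growth}
n\gamma(d)\ge(1+\beta)\min(d,\ep'n),\qquad1\le d\le N.
\end{equation}
For $\ep n/2\le d\le\ep n$, (\ref{eq:drift}) gives $n\gamma(d)\ge(1+\beta)d$.
Every smaller $d$ has a multiple in that range, so it satisfies the same bound by Lemma \ref{lem:neuron}(a).
For $d>\ep n$, use Lemma \ref{lem:neuron}(b).

Given $nD_t=d$, the variables $nD_{t+1}$ and $n-nD_{t+1}$ are binomial with means $n\gamma(d)$ and $n\gamma(N-d)$.
Let $Y_t=n\min(D_t,1-D_t)$, and define
\[y_1=\min(n\gamma_*/2,\ep'n),\qquad y_{t+1}=\min((1+\beta/2)y_t,\ep'n).\]
If $\xx\ne\yy$ then $1\le nD_0\le n<N$, so $\Pro(Y_1<y_1)\le2e^{-n\gamma_*/8}$.
By (\ref{eq:growth}) and the Chernoff bound,
\[\Pro(Y_{t+1}<y_{t+1}\mid Y_t\ge y_t)\le2e^{-\beta^2y_t/16}.\]
The sequence $y_t$ reaches $\ep'n$ at a time $t_0=O(\delta^{-1}\log n)=o(T)$, and $y_t\ge y_1t\beta/2$ for $t<t_0$.
Since $\beta^3y_1\to\iy$, the failure probabilities up to $t_0$ have sum $o(1)$.
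So $|R_{t_0}|\le1-2\ep'$ with probability tending to $1$.
By (a), applied to the remaining layers, $H$ is constant up to $o(1)$ on the pairs $\xx\ne\yy$. As before, the constant is $u+o(1)$.
\end{proof}

The next lemma is the obstruction to strong noise sensitivity.

\begin{lemma}\label{lem:obstruction}
Suppose that $I$ is bounded, $\liminf\delta>0$, $T\to\iy$ and $\log T=o(n)$.
Let $\bomega$ be uniform and let $\bta$ be obtained by two steps of simple random walk on the cube. This sequence $\Qro^{(n)}$ is admissible, and
\[\E\big[\Cov_{\Qro^{(n)}}(f(\bomega),f(\bta))\big]\ge(1-q)e^{-4I}-o(1).\]
\end{lemma}

\begin{proof}
We have $\Qro^{(n)}(\bomega=\bta)=1/n$, and the covariance for a function $F$ is $\sum_{A\ne\emptyset}(1-2|A|/n)^2\hat F(A)^2\ge0$.
So the expectation in question is $\E[(1-2Z_{T+1}/n)^2;Z_{T+1}>0]$.
By (\ref{eq:size}), Jensen's inequality and $Z_T\le n$, this is at least
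\[(1-2I/n)^{2n}\,\Pro(Z_T>0)-\Pro(Z_T>0,\ Z_{T+1}=0).\]
The state $0$ is absorbing, and $\Pro(Z_T=0)$ and $\Pro(Z_{T+1}=0)$ are both $q+o(1)$ by Proposition \ref{prop:mix}(a).
\end{proof}

\begin{proofof}{Theorem \ref{thm:crit}}
By (\ref{eq:thin}), $\liminf\delta>0$, so Proposition \ref{prop:mix}(a) gives the variance.
If $(1-q)e^{-I}\not\to0$, then along a subsequence $I$ is bounded and $q$ stays away from $1$, and Lemma \ref{lem:obstruction} refutes (\ref{eq:ns}).

For the converse we may assume, by passing to subsequences, that $q\to1$ or $I\to\iy$.
In view of Proposition \ref{prop:mix}(b), it remains to see that $I\to\iy$ implies $n\gamma_*\to\iy$.
Lemma \ref{lem:neuron}(b) gives $\gamma(d)\ge d/(4N)$ for $d\ge N/4$, and part (a) extends this to all $d$.
Thus $n\gamma(d)\ge\max(2^{-d}I,\ d/(4+4\bar c))$, whose minimum over $d\ge1$ tends to infinity with $I$.
\end{proofof}

\begin{proofof}{Corollary \ref{cor:stable}}
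Scale so that $\E e^{itW}=e^{-|t|^\alpha}$. Then $\gamma(d)=G(d/N)$ with
$G(x)=\Pro(x^{1/\alpha}|W_1|>(1-x)^{1/\alpha}|W_2|)$.
We use the standard facts that
\[\Pro(|W|>t)\sim\frac2\pi\Gamma(\alpha)\sin\frac{\pi\alpha}2\;t^{-\alpha},\]
and that $\E|W|^{-\alpha}$ equals $(\alpha\Gamma(\alpha)\cos\frac{\pi\alpha}2)^{-1}$ for $\alpha<1$ and is infinite for $\alpha\ge1$.
Condition on $W_2$ and let $x\to0$.
For $\alpha<1$, dominated convergence gives $G(x)/x\to\Lambda:=1+c_*$. For $\alpha\ge1$, Fatou's lemma gives $G(x)/x\to\Lambda:=\iy$.
Hence $I\to\Lambda/(1+c)$.

If this limit is below $1$, then $q=1$ eventually.
If it is above $1$, choose $x<1/2$ with $G(x/(1+c))>x$.
By Lemma \ref{lem:neuron}(c), $K(r)<r$ at $r=1-2\lceil xn\rceil/n$, so $q\le1-2x$. Now apply Theorem \ref{thm:crit}.
\end{proofof}

For Theorem \ref{thm:main} we need lower bounds on $\delta$ and $\gamma_*$ that assume no regularity of the tail.

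\begin{lemma}\label{lem:scales}
Let $\ell=\lfloor N/3\rfloor$, and choose $a<A$ with $\Pro(|S_\ell|>a)=1/3$ and $\Pro(|S_\ell|>A)\le1/6$. Then $a\to\iy$, and
\[\delta\ge\frac{\kappa}{(1+\log(A/a))^2},\qquad\gamma_*\ge\frac\kappa a.\]
\end{lemma}

\begin{proof}
The concentration function of a nondegenerate random walk tends to $0$, so $a\to\iy$.
Let $X_1,X_2,X_3$ be the sums of the weights in three disjoint blocks of size $\ell$, and let $X_0$ be the sum of the at most two remaining weights.
Cover $(a,A]$ by $L\le C(1+\log(A/a))$ disjoint intervals $(s,3s/2]$ with $s\ge a$.
By H\"older's inequality, $|X_1|,|X_2|,|X_3|$ fall in a common interval with probability at least $6^{-3}L^{-2}$.
Independently, $|X_0|<a/2$ with probability at least $1/2$. On these events
\[(z_1,z_2,z_3)\mapsto\sign(X_0+z_1X_1+z_2X_2+z_3X_3)\]
is the majority of the three signs $z_i\sign X_i$, so its Fourier coefficient at $\{1,2,3\}$ is $\pm1/2$.
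The expected square of this coefficient is
\[\frac18\sum_{B\subseteq\{1,2,3\}}(-1)^{|B|}\big(1-2\gamma(|B|\ell)\big).\]
By (\ref{eq:parity}) this is the probability that $\cA_N$ meets each of the three blocks in an odd number of points.
So $\Pro(|\cA_N|\ge3)\ge\kappa L^{-2}$, and (\ref{eq:thin}) gives the bound on $\delta$.

By symmetry, $\Pro(|S_i|>a)\le2\Pro(|S_\ell|>a)=2/3$ for $i\le\ell$. Hence $\Pro(|S_i|\le2a)\ge1/9$ for $i\le2\ell$.
As $\mu$ is atomless, there are $s,\eta>0$ with $\Pro(|W|\le s)>0$ and $\Pro(|W|>s+\eta)>0$.
Now $S_{2i}$ is distributed as the difference of two independent copies of $S_i$.
Cutting $[-2a,2a]$ into $O(a)$ intervals of length at most $\eta$ and using Cauchy--Schwarz, we get $\Pro(|S_{2i}|\le\eta)\ge\kappa/a$ for $2i\le N$.
Adding one weight when $j$ is odd gives $\Pro(|S_j|\le s+\eta)\ge\kappa/a$ for all $j\le N$.
Finally $\Pro(|S_d|>s+\eta)\ge\frac12\Pro(|W|>s+\eta)$ for $d\ge1$. The product of the last two bounds, with $j=N-d$, is a lower bound for $\gamma(d)$.
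\end{proof}

\begin{proofof}{Theorem \ref{thm:main}(ii)}
(a) By the law of large numbers, Lemma \ref{lem:scales} applies with $a=o(n)$ and $A=n$. Therefore $\delta\ge\kappa/\log^2n$ and
\[n\delta^3\gamma_*\ge\frac{\kappa\,n/a}{\log^6(n/a)}\to\iy.\]
Proposition \ref{prop:mix}(b) applies.

(b) Let $W=\sigma\zeta$, where $\zeta$ is standard Gaussian and $\sigma$ is independent of $\zeta$ with the following law.
Put $x=1/(200(1+\bar c))$ and $\lambda=20/x$.
Given odd integers $n_1<n_2<\cdots$, let $M_j=2^{k_j}$ be the power of two in $[2^jn_j,2^{j+1}n_j)$.
For each $j$, add mass $\lambda/n_j$ at each of the points $2,4,\ldots,M_j$. Put the remaining mass at $1$.
By dominated convergence, $\E\phi(s|\zeta|)=o(s)$.
So the $n_j$ can be chosen to grow so fast that the added mass is less than $1$ and
\[\sum_{l>j}\frac{\lambda k_l}{n_l}\le n_j^{-2},\qquad\frac\lambda{n_j}\sum_{i=1}^{k_j}\E\phi(2^i|\zeta|)\le2^{-j}.\]
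Then $\E\phi(|W|)<\iy$.

Take $n=n_j$ and $M=M_j$, so that $\Pro(\sigma>M)\le n^{-2}$.
With $V_d=\sigma_1^2+\cdots+\sigma_d^2$, the Gaussian formula \cite[Lemma 2.1]{J} gives $\gamma(d)=\frac2\pi\E\arcsin\sqrt{V_d/V_N}$. Thus
\begin{equation}\label{eq:mixture}
\frac2\pi\E\sqrt{V_d/V_N}\le\gamma(d)\le\E\sqrt{V_d/V_N}.
\end{equation}
Let $\sigma^*=\max(\sigma_2,\ldots,\sigma_n)$.
For $1\le i\le k_j$ we have $\Pro(\sigma^*\le2^{-i}M)\le(1-i\lambda/n)^{n-1}\le e^{-i}$, so $\E[1/\sigma^*]\le C/M$.
Moreover
\[\E[\sigma;\sigma\le M]\le1+\sum_{l\le j}2\lambda M_l/n_l+Mn^{-2}\le CM/n.\]
Hence $I=n\gamma(1)\le n\Pro(\sigma>M)+n\E[\sigma;\sigma\le M]\,\E[1/\sigma^*]$ is bounded.

The variable $\sigma^2\mathbf 1_{\{\sigma\le M\}}$ is at most $M^2$ and has mean at least $\lambda M^2/n$.
So for a sum of at least $xn$ copies, the variance is at most $1/(x\lambda)=1/20$ times the squared mean.
Let $d=\lceil xn\rceil$. Chebyshev's inequality for the truncated versions of $V_d$ and $V_N$ shows that $V_d/V_N\ge d/(3N)$ with probability at least $1-8/20-o(1)\ge1/2$.
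By (\ref{eq:mixture}),
\[\gamma(d)\ge\frac1\pi\sqrt{\frac x{3(1+\bar c)}}\ge2x.\]
Lemma \ref{lem:neuron}(c) now gives $K(r)\le r-x$ at $r=1-2d/n$.
It follows that $q\le1-2x$ and $\delta\ge x/2$. Lemma \ref{lem:obstruction} refutes (\ref{eq:ns}) along $(n_j)$.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:main}(iii)}
(a) Fix $\eta>0$ and put $A=Ne^{\eta\sqrt n}$. Then $\Pro(|S_\ell|>A)\le N\Pro(|W|>e^{\eta\sqrt n})\to0$.
Lemma \ref{lem:scales} gives $\liminf n\delta\ge\kappa/\eta^2$, with $\kappa$ independent of $\eta$.
So $n\delta\to\iy$, and Proposition \ref{prop:mix}(a) gives noise sensitivity for $T\ge n$.
For $T=n$ it also gives $\E[\bar f^{\,2}]=q+o(1)$.
By Lemma \ref{lem:K} and (\ref{eq:thin}), $q\le2m/(n\delta)$, which tends to $0$ when $m$ is bounded.

(b) We first show that $I\le1+C_0/n$ for a constant $C_0$.
Call a term of $S_N$ pivotal if changing its sign changes the sign of $S_N$. The expected number of pivotal terms is $N\gamma(1)\ge I$.
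Let $a_1>\cdots>a_N$ be the absolute values of the terms, and put $L=\log a_2$ and $\Sigma=a_3+\cdots+a_N$.
Given $a_2,\ldots,a_N$ and all the signs, $a_1$ has density
\[\frac{2L^2}{t\log^3t}\le\frac2{a_2L},\qquad t>a_2.\]
For $j\ge3$, the $j$th largest term is pivotal only if $a_1$ lies in a given interval of length $2a_j$.
The second largest is pivotal only if $a_2<a_1<a_2+\Sigma$. Hence
\[I\le1+6\,\E\frac{\Sigma}{a_2L}.\]
Since $\E\big[|W|\;\big|\;|W|<t\big]\le Ct/\log^3t$ for $t>e$, we have $\E[\Sigma\mid a_2]\le CNa_2/L^3$.
Also $L^{-2}$ is distributed as the second smallest of $N$ independent uniform variables on $[0,1]$, so $\E L^{-4}\le6/N^2$.
This gives $I\le1+C_0/n$.

Let $p=(1+C_0/n)/n$, which is less than $1/2$ for large $n$.
By (\ref{eq:size}) and Jensen's inequality, $\E Z_{t+1}\le\Psi(\E Z_t)$, where $\Psi(z)=\frac n2(1-(1-2p)^z)$ is increasing and concave.
For a fixed integer $z>C_0+1$ and large $n$,
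\[\Psi(z)=z+\frac{z(C_0+1-z)}n+O(n^{-2})<z.\]
As $Z_0=1$, induction gives $\E Z_t\le z$ for all $t$. Small $n$ are covered by $Z_t\le n$.
By (\ref{eq:dual}), flipping one coordinate of any input changes $f$ with probability $\E Z_{T+1}/n\le C/n$.
Flipping $d$ coordinates one at a time proves the stated bound.

In particular, under noise of rate $\ep$ the expected covariance is at least $\E[1-\bar f^{\,2}]-2C\ep$.
Since $\ep$ is arbitrary, noise sensitivity forces $\E[1-\bar f^{\,2}]\to0$.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:main}(i)}
(a) Scale so that $\E W^2=1$.
Consider two inputs differing in $d$ coordinates, and condition on the signs in the bias.
A neuron separates the inputs with probability $p=\Pro(|X|>|Y|)$, where $X$ and $Y$ are independent sums of $d$ and $N-d$ weights with prescribed signs.
By the central limit theorem along subsequences on which $d/N$ converges,
\begin{equation}\label{eq:clt}
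p=g_{c_n}(d/n)+o(1),
\end{equation}
uniformly in $d$ and in the signs. We also claim that
\begin{equation}\label{eq:root}
\min(p,1-p)\ge\kappa\sqrt{\min(d,N-d)/N}.
\end{equation}
Exchanging $X$ and $Y$ if necessary, assume $1\le d\le N/2$. Then $1-p\ge1/2-o(1)$.
There is $s>0$ such that $\Pro(|X|>s\sqrt d)\ge1/2$ for all $d$ and all signs: use the central limit theorem for large $d$ and the absence of atoms for the other $d$.
The sum $Y$ contains $j=\lceil N/4\rceil$ terms with equal signs. The sum of its other terms lies in $[-2\sqrt N,2\sqrt N]$ with probability at least $3/4$.
Since $\mu$ is nonlattice, the local limit theorem \cite{S} states that
\[\sqrt j\,\Pro(y<S_j\le y+s)=\frac s{\sqrt{2\pi}}e^{-y^2/(2j)}+o(1)\]
uniformly in $y$. Summing over $\lfloor2\sqrt d\rfloor$ adjacent intervals gives $\Pro(|Y|\le s\sqrt d)\ge\kappa\sqrt{d/N}$, and (\ref{eq:root}) follows.

The rest follows the argument of \cite{J}.
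Given the past, $nD_{t+1}$ is binomial with a parameter satisfying (\ref{eq:clt}) and (\ref{eq:root}).
Put $\bar D_t=\min(D_t,1-D_t)$. As $m\ge1$, the Chernoff bound shows that if $D_t>0$, then $\bar D_{t+1}\ge\kappa\sqrt{\max(\bar D_t,1/n)}$ except with probability $2e^{-\kappa\sqrt n}$.
So for some $\ep>0$, any two distinct inputs satisfy $\bar D_t\ge\ep$ after $O(\log\log n)$ layers, with probability tending to $1$.

For each fixed $\eta>0$, (\ref{eq:clt}) and Hoeffding's inequality give $|D_{t+1}-g_{c_n}(D_t)|\le\eta$ for all $t<T$, again with probability tending to $1$.
By \cite[Lemma 1.1]{J}, for all small $\ep$ there is $\alpha>0$ such that $g_c(x)\ge x+\alpha$ on $[\ep,v_c-\ep]$ and $g_c(x)\le x-\alpha$ on $[v_c+\ep,1-\ep]$, for all $c\in[0,\bar c]$.
Take $\eta<\min(\ep,\alpha/2)$. Since $g_c$ is increasing, $D_t$ enters $[v_{c_n}-\ep,v_{c_n}+\ep]$ within a bounded number of further layers and stays there.
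Thus $H(\xx,\yy)=1-2v_{c_n}+o(1)$ uniformly over $\xx\ne\yy$.
Strong noise sensitivity follows as in Proposition \ref{prop:mix}.
The annealed statement follows because $\E f(\xx)\to0$ uniformly, by the central limit theorem for the output neuron.

(b) Let $\zeta$ be standard Gaussian, let the $B_j$ be Bernoulli$(p_j)$, all independent, and set
\[W=\zeta+\sum_{j\ge1}M_j(p_j-B_j).\]
The parameters are chosen recursively.
Let $s_j\ge1$ be the standard deviation and $\rho_j\ge1$ the third absolute moment of $W^{(j)}=\zeta+\sum_{l<j}M_l(p_l-B_l)$. Put
\[p_j=\frac1{jn_j},\qquad M_j=j^3s_j\rho_j\sqrt{n_j},\]
where $n_j$ is odd and so large that $n_j\ge2n_{j-1}$, $M_j\ge2M_{j-1}$, $M_jp_j\le2^{-j}$ and $p_j\phi(4M_j)\le2^{-j}$.
The last condition can be met because $\phi(t)=o(t^2)$.
Then $W$ is atomless and centred, and $\phi(|W|)\le\phi(2|\zeta|+2)+\sum_jB_j\phi(4M_j)$ is integrable.

Take $n=n_j$ and write $W=W^{(j)}+\nu-J$, where $J=\sum_{l\ge j}M_lB_l$ and $\nu=\E J$. We have
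\[j^2s_j\rho_j/\sqrt n\le\nu\le2^{1-j},\qquad\Pro(J\ne0)\le2/(jn).\]
Let $\psi(z)$ be the expected output of a neuron whose input has coordinate average $z$. It is odd in $z$, since the bias is symmetric.
For $z>0$, pair each negative coordinate with a positive one. The argument of the sign function then splits into independent parts as
\[X+Y+\Big(zn\nu-\sum_{i\le zn}J_i\Big).\]
Here $X$ is a signed sum of $N$ copies of $W^{(j)}$, and $Y$ collects the terms $\pm(\nu-J_i)$ from the paired coordinates and the bias.
The variable $Y$ is symmetric, and $\Pro(|Y|>s_j\sqrt N)\le N\Pro(J\ne0)+\nu^2\to0$.

By the Berry--Esseen theorem, replacing $X$ by $s_j\sqrt N\zeta$ changes $\psi(z)$ by at most $C\rho_j/\sqrt n$.
Dropping $\sum_{i\le zn}J_i$ changes it by at most $4z/j$.
After these two changes the expected sign is $\Pro(|s_j\sqrt N\zeta+Y|<zn\nu)$.
With $\Lambda=n\nu/(s_j\sqrt N)\ge j^2\rho_j/\sqrt{1+\bar c}$, we obtain
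\[\psi(z)\ge(1-o(1))\,\Pro(|\zeta+1|<\Lambda z)-\frac{4z}j-\frac{C\rho_j}{\sqrt n}.\]
For $z\ge z_0:=1/(j\sqrt n)$, both error terms are $o(\min(\Lambda z,1))$, uniformly in $z$.
Hence there is a fixed $\kappa>0$ such that $\psi(z)\ge2\kappa\min(\Lambda z,1)$ for $z\ge z_0$. Moreover $\psi(z)\to1$ uniformly over $z\ge\kappa$.

Define $z_{t+1}=\kappa\min(\Lambda z_t,1)$.
Then $\sqrt nz_1\to\iy$, and $z_t$ grows by the factor $\kappa\Lambda\to\iy$ until it is capped at $\kappa$, which happens before time $\log n$.
If layer $t$ has average at least $z_t$, then by Hoeffding's inequality layer $t+1$ has average at least $z_{t+1}$, except with probability $e^{-nz_{t+1}^2/2}$.
These probabilities sum to at most $o(1)+Te^{-\kappa^2n/2}=o(1)$.
So $\Pro(f(\xx)=1)\to1$ uniformly over inputs with average at least $z_0$.
Likewise $\Pro(f(\xx)=-1)\to1$ for averages at most $-z_0$.
A uniform input is of one of these two kinds with probability tending to $1$.
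Finally, majority is balanced and noise stable \cite{BKS}, so (\ref{eq:ns}) fails for small fixed noise rates.
\end{proofof}

\end{document}
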